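# On the least mean workload of Markov-dependent reflected autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recursion $W_{n+1}=[aW_n+\rho S_n-A_{n+1}]^+$ with $a,\rho\in(0,1]$. We ask how small dependence between service and interarrival times can make the mean workload when the law of each sequence is fixed. Each sequence has mean one and is modulated by a finite, irreducible, aperiodic Markov chain, with conditional laws that have square-integrable densities and finite fourth moments. As $\eta=(1-a)+(1-\rho)\to0$, the order of the least mean workload is decided by the second and third asymptotic cumulants. If the variances differ, it diverges at a power rate with an explicit leading term. If the variances agree but the third cumulants differ, it has exact order $\log(1/\eta)$. If both agree, it stays bounded. These orders are attained by finite-state Markov-dependent models whose background chain depends on $(a,\rho)$. The proof rests on a one-sided coupling theorem for Markov-modulated random walks.

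**Keywords:** Workload; Markov-modulation; Heavy traffic; Extremal dependence; Coupling

## 1 Introduction

The recursion
$$W_{n+1}=[aW_n+\rho S_n-A_{n+1}]^+,\qquad a,\rho\in(0,1],\tag{1}$$
models a single-server queue in which every arrival removes a fraction $1-a$ of the work that it finds. When $S_n$ and $A_n$ have mean one, $\rho$ is the load. Boxma, Mandjes and Reed [5] analysed (1) with independent input. Dimitriou [7] let both sequences depend on a finite background chain, as Adan and Kulkarni [1] had done for $a=1$, and added dependence through a copula. He obtained workload transforms and found numerically that the mean workload falls as the copula parameter grows. He named the effect of dependence on the mean workload, and scaling limits, as topics for further research.

A transform evaluates one dependence structure at a time and does not show how much dependence can achieve. Here we fix the law of the whole service sequence and the law of the whole interarrival sequence, autocorrelations included. We then minimize the mean workload over the dependence between them.

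For $a=1$ and i.i.d. pairs $(S_n,A_{n+1})$, stronger positive dependence reduces the mean workload [3, 14]. The heavy-traffic coefficient is then $\operatorname{Var}(S_n-A_{n+1})/2$ [9], so no copula gives a bounded mean unless the two marginals coincide. Extremal dependence within an arrival process is studied in [15], and approximations for a given dependent input in [18]. To our knowledge, the heavy-traffic minimum over all dependence between the two sequences has not been determined, even when each is i.i.d.

### 1.1 Our contribution

All results are under the assumptions stated in the abstract.

1. We find the order of the least mean workload as $(a,\rho)\to(1,1)$, and its leading term when the variances differ (Theorem 1). The lower bounds hold for every stationary dependence structure. The upper bounds are attained in the finite-state class of [1, 7].
2. At $a=\rho=1$, some stationary dependence gives a finite mean workload if and only if the second and third asymptotic cumulants agree (Corollary 2).
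3. We prove that two Markov-modulated walks with equal mean and variance can be coupled so that one stays below the other up to an error of bounded mean, if and only if their third cumulants agree. Otherwise the best error over $n$ steps has order $\log n$ (Theorem 3).

The closest earlier results are strong approximations. Under exponential moments, Komlós, Major and Tusnády [10] couple an i.i.d. walk with Brownian motion with two-sided error $O(\log n)$; see also [6], and [13] for Markov chains. For light tails, this makes our logarithmic upper bound unsurprising. The two-sided error cannot be $o(\log n)$ for distinct i.i.d. laws [4], so such results cannot give the bounded regime. Nor do they give a lower bound for the one-sided error. Matching three moments is used as a technical device in [19].

We use Kantorovich duality and a Lindeberg-type interpolation. The main new step is Lemma 5. Its final cancellation is the one behind the invariance of product measures for exclusion processes [11]. The multiscale test function of Section 4 is in the spirit of the matching bound in [2].

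### 1.2 Structure of the paper

Section 2 gives the model and the results. Sections 3 and 4 prove the upper and lower bounds of the coupling theorem. Section 5 applies it to the workload. Section 6 contains examples and Section 7 concluding remarks.

## 2 Basic model and main results

Let $Y=(Y_k)_{k\in\mathbb Z}$ be a stationary, irreducible and aperiodic Markov chain on a finite set, with transition matrix $P=(p_{ij})$. Given $Y$, let the variables $X_k$ be independent with laws $F_{Y_k}$. We call $X$ a *Markov stream* if every $F_j$ has a square-integrable density and a finite fourth moment.

Put $K_{ij}=p_{ij}F_j$, and let $\widehat K(s)$ be the matrix of Fourier transforms. Its eigenvalue near $1$ satisfies
$$\log\lambda(s)=\sum_{l=1}^3\kappa_l\frac{(\mathrm is)^l}{l!}+O(s^4),\qquad s\to0.$$
Here $\kappa_l$ is the limit of $n^{-1}$ times the $l$th cumulant of $X_1+\dots+X_n$, and $\kappa_2>0$. We call $\kappa_1,\kappa_2,\kappa_3$ the mean, variance and third cumulant of the stream.

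Let $S$ and $A$ be positive Markov streams with mean one, variances $\sigma_S^2,\sigma_A^2$ and third cumulants $\kappa_S,\kappa_A$. A *joining* is a stationary sequence of pairs whose components have the laws of $S$ and $A$. It is *finite-state* if there is a finite irreducible Markov chain, possibly periodic, given which all the variables are independent and the laws of $S_n$ and $A_n$ depend only on the state at time $n$. This is the Markov-dependent model of [1, 7].

For a sequence $x$, put
$$\mathcal W_a(x)=\sup_{j\ge0}\sum_{i=1}^ja^{i-1}x_{-i}.$$
This functional is subadditive, positively homogeneous, and nondecreasing in $x$ and in $a$. The stationary workload of (1) is $W=\mathcal W_a(x)$ with $x_n=\rho S_n-A_{n+1}$ [12]. Define
$$m(a,\rho)=\inf\{E W:\text{finite-state joinings}\},\qquad \eta=(1-a)+(1-\rho).$$
For $\alpha,\beta\ge0$, not both zero, let $b(\alpha,\beta)$ be the mean of the density proportional to $e^{-\alpha x^2-2\beta x}$ on $(0,\infty)$. Throughout, $c$ and $C$ are positive constants that depend only on the streams.

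**Theorem 1.** *Let $S$ and $A$ be positive Markov streams with mean one, and let $\eta\downarrow0$.*

*(i) If $\varsigma:=|\sigma_S-\sigma_A|>0$, then $m(a,\rho)\sim\varsigma\,b\big(1-a,(1-\rho)/\varsigma\big)$. In particular,*
$$m(1,\rho)\sim\frac{(\sigma_S-\sigma_A)^2}{2(1-\rho)},\qquad m(a,1)\sim\frac{|\sigma_S-\sigma_A|}{\sqrt{\pi(1-a)}}.$$

*(ii) If $\sigma_S=\sigma_A$ and $\kappa_S\ne\kappa_A$, then $c\log(1/\eta)\le m(a,\rho)\le C\log(1/\eta)$.*

*(iii) If $\sigma_S=\sigma_A$ and $\kappa_S=\kappa_A$, then $m(a,\rho)\le C$.*

*The same statements hold for the infimum over all joinings.*

**Corollary 2.** *For the same streams and $a=\rho=1$, a joining with $EW<\infty$ exists if and only if $\sigma_S=\sigma_A$ and $\kappa_S=\kappa_A$.*

For Markov streams $X,X'$, let $\omega_k=X_1+\dots+X_k$ and $\omega_k'=X_1'+\dots+X_k'$. Put
$$d_n(X,X')=\min E\max_{0\le k\le n}(\omega'_k-\omega_k),$$
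where the minimum is over all couplings.

**Theorem 3.** *Let $X,X'$ be Markov streams with mean zero and equal variances. If their third cumulants agree, then $\sup_nd_n(X,X')<\infty$. Otherwise $c\log n-C\le d_n(X,X')\le C\log n$ for $n\ge2$.*

Call $\Psi:\mathbb R^{\{0,\dots,n\}}\to\mathbb R$ *topical* if it is nondecreasing in each coordinate and $\Psi(\omega+z\mathbf 1)=\Psi(\omega)+z$ for all real $z$. Equivalently, $\Psi(\omega')-\Psi(\omega)\le\max_k(\omega_k'-\omega_k)$ for all $\omega,\omega'$. We have
$$d_n(X,X')=\sup_{\Psi\text{ topical}}\{E\Psi(\omega')-E\Psi(\omega)\}.\tag{2}$$
Indeed, by Kantorovich duality [16, Theorem 5.10], $d_n$ is the supremum of $E\phi(\omega')-E\psi(\omega)$ over bounded continuous pairs with $\phi(\omega')-\psi(\omega)\le\max_k(\omega_k'-\omega_k)$. For such a pair, the function $\Psi(\omega')=\inf_\omega\{\psi(\omega)+\max_k(\omega'_k-\omega_k)\}$ is topical and lies between $\phi$ and $\psi$. By (2), $d_n$ satisfies the triangle inequality.

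Two copies of a stream with different initial states can be coupled so that their increments agree after a time with an exponential tail. Hence
$$|E_i\Psi(\omega)-E\Psi(\omega)|\le C\tag{3}$$
for every initial state $Y_0=i$ and every topical $\Psi$. So Theorem 3 also holds for streams started in prescribed states.

## 3 Upper bounds for the coupling error

Scale both variances to one. Put $r=4$ if the third cumulants agree and $r=3$ otherwise. By (2), the upper bounds in Theorem 3 follow from
$$|E\Psi(\omega')-E\Psi(\omega)|\le C\sum_{j\ge0:\,2^j\le n}2^{j(3-r)/2}\tag{4}$$
for topical $\Psi$. The exponent reflects two estimates. On a window of $m$ steps, the effect of a mismatch in the cumulants has total variation $m^{-r/2}$ (Lemma 4). Changing the path inside such a window costs $m^{3/2}$ in total over all positions of the window (Lemma 5).

### 3.1 An interpolating chain

We may assume that the two chains have exactly one state $o$ in common, with the same law $F_o$. To see this, choose a conditional law $F$ of $X$ and a conditional law $F'$ of $X'$. For small $\epsilon$, there is a law $H=\epsilon F+\epsilon F'+(1-2\epsilon)H'$ with the same first three cumulants as $X$. One can take for $H'$ a Gaussian law convolved with a two-point law. The i.i.d. stream with law $H$ is a three-state Markov stream that shares a state with each of $X$ and $X'$. It suffices to compare it with each of them.

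On the union of the two state spaces, define $P_t$, $0\le t\le1$, as follows. Every state other than $o$ keeps its own row. The row of $o$ is $1-t$ times its row for $X$ plus $t$ times its row for $X'$. The stationary stream driven by $P_t$ is $X$ at $t=0$ and $X'$ at $t=1$. From now on $K$, $\lambda$ and the stationary law $\pi$ refer to $P_t$, and a dot denotes $\partial/\partial t$.

For every $t$, the chain has a single recurrent class, which is aperiodic and contains $o$. By compactness it mixes exponentially fast uniformly in $t$. Moreover $\pi_o\ge c$, $\dot\pi$ is bounded, and (3) holds uniformly in $t$. All constants in this section are uniform in $t$, $n$ and $\Psi$.

Let $\tau_{m,j}=(\dot K*K^{*(m-1)})_{oj}$, and let $\varphi$ be the standard normal density.

**Lemma 4.** *(a) The density $q_l$ of $(K^{*l})_{oo}$ satisfies $\sqrt l\,q_l(y)-\pi_o\varphi(y/\sqrt l)\to0$ as $l\to\infty$, uniformly in $y$ and $t$.*

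*(b) For $m\ge1$,*
$$\sum_j\int(\sqrt m+|y|)^3|\tau_{m,j}|(dy)\le Cm^{(3-r)/2}.$$

**Proof.** By perturbation theory for a simple eigenvalue [8], there is $s_0>0$ such that, for $|s|\le s_0$, we have $\widehat K^m=\lambda^m\Pi$ plus a remainder that is exponentially small together with four derivatives in $s$. Here $\Pi$ is the spectral projection. Both $\lambda$ and $\Pi$ are analytic functions of the entries of $\widehat K$.

Only one row depends on $t$, so $\det(zI-\widehat K(s))$ is affine in $t$. At $t=0$ and $t=1$ it vanishes at $\lambda_0(s)$ and $\lambda_1(s)$ respectively, and $\lambda_1-\lambda_0=O(s^r)$. Since the root is simple, $\lambda_t-\lambda_0=O(s^r)$ for all $t$. Thus every interpolating stream has mean zero and variance one. Also, the derivatives of $\dot\lambda$ of order less than $r$ vanish at $s=0$. Decreasing $s_0$ if necessary, we get for $l\le4$
$$|\partial_s^l\lambda^m|\le Cm^{l/2}e^{-cms^2},\qquad |\partial_s^l\dot\lambda|\le C|s|^{(r-l)^+}.\tag{5}$$

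For $|s|>s_0$, the row-sum norm of $\widehat K(s)$ is at most $\max_j|\widehat F_j(s)|$. This function is square-integrable and bounded away from $1$ on that region. Hence the region contributes exponentially little to the norms used below. Part (a) now follows by Fourier inversion.

For (b), small $m$ is covered by the moment assumption. We have $\Pi\dot{\widehat K}\Pi=\dot\lambda\Pi$, and only row $o$ of $\dot K$ is nonzero. Therefore $(\dot{\widehat K}\Pi)_{oj}=\dot\lambda\,\Pi_{oj}/\Pi_{oo}$, where $\Pi_{oo}(0)=\pi_o$. Up to an exponentially small term, $f=\widehat\tau_{m,j}$ thus equals $\lambda^{m-1}\dot\lambda\,\Pi_{oj}/\Pi_{oo}$ on $|s|\le s_0$. By (5),
$$\|f^{(l)}\|_2\le Cm^{(l-r)/2-1/4},\qquad l\le4.$$
The Cauchy–Schwarz inequality and Plancherel's identity give
$$\int(1+|y|/\sqrt m)^3|\tau_{m,j}|(dy)\le Cm^{1/4}\big(\|f\|_2+m^{-2}\|f^{(4)}\|_2\big)\le Cm^{-r/2}.\qquad\blacksquare$$

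### 3.2 The cost of a local change

A *word* is a finite real vector $u$. Write $|u|$ for its length and $\|u\|$ for the largest modulus of its partial sums. Put $\langle u\rangle=\sqrt{|u|}+\|u\|$, which is subadditive under concatenation. Two words are *matched* if they have the same length and the same sum.

A *cycle* is the word of increments after one visit to $o$, up to and including the next visit. Cycles are i.i.d., their lengths have exponential tails, and their sums have mean zero. The last entry of a cycle has law $F_o$ and is independent of the rest of the cycle. Let $\mu_D$ be the law of $D$ concatenated cycles. By the maximal inequality for centred i.i.d. sums,
$$\int\langle u\rangle^4\mu_D(du)\le CD^2.\tag{6}$$
The same bound holds for $D$ consecutive increments from any initial state.

Fix a topical $\Psi$, and let $\Phi(x)=\Psi(0,x_1,\dots,x_1+\dots+x_n)$. Let $\Phi_k(u)$ be the expectation of $\Phi$ when $u$ occupies the times $k+1,\dots,k+|u|$ and independent cycles fill the times on both sides. Suppose that $u,v$ are matched and that the partial sums of $v$ exceed those of $u$ by amounts in $[0,z]$. Since $\Psi$ is topical,
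$$\Phi_k(v)\ge\Phi_k(u)-z\,1_{\{k<0<k+|u|\}}.\tag{7}$$
The last term arises because the path is pinned at time $0$. For matched words put
$$\Delta(u,v)=\sum_{k\in\mathbb Z}|\Phi_k(u)-\Phi_k(v)|.$$

**Lemma 5.** *For all matched nonempty words, $\Delta(u,v)\le C(\langle u\rangle+\langle v\rangle)^3$.*

**Proof.** Only windows that meet $\{1,\dots,n\}$ contribute, so $\Delta(u,v)\le2(n+|u|)(\|u\|+\|v\|)$. Hence, for any $h_0\ge1$,
$$C^*=\sup\{h^{-3}\Delta(u,v):h\ge h_0,\ u,v\text{ matched},\ \langle u\rangle,\langle v\rangle\le h\}$$
is finite. It suffices to show that $C^*\le C+C^*/2$ for a suitable $h_0$ that does not depend on $n$, $\Psi$ or $t$.

*Step 1: enlarging the window.* Fix $h,u,v$ as in the definition of $C^*$, and put $M=\lceil h^2\rceil$. Let $L,B,R$ be independent words. The flanks $L$ and $R$ consist of $M$ cycles each. The number of cycles in $B$ is uniform on $\{M+1,\dots,2M\}$.

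We have $\Phi_k(u)=E\,\Phi_{k-|L|}(LuBR)$, and likewise for $v$. So, for any event $\mathcal G$, the definition of $C^*$, Hölder's inequality and (6) give
$$\Delta(u,v)\le E[\Delta(LuBR,LvBR);\mathcal G]+C_1C^*h^3P(\mathcal G^c)^{1/4},\tag{8}$$
where $C_1\ge1$ does not depend on $h_0$. Put $\delta=(2C_1)^{-4}/3$. We construct $\mathcal G=\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$ with $P(\mathcal G^c)\le3\delta$, such that the first term in (8) is at most $Ch^3$.

*Step 2: a typical middle word.* Choose $\Lambda$ so that $\mathcal G_1=\{h+\langle B\rangle\le\Lambda h\}$ fails with probability at most $\delta$.

Under the measure $\mu=\sum_{D\ge1}\mu_D$, the pair (length, sum) has density $q_l(y)$. Given $B$, draw $Q$ from $\mu$ conditioned to have the length $l$ and sum $y$ of $uB$, independently of the flanks. The choice of $Q$ outside $\mathcal G_1$ is immaterial.

By Lemma 4(a), the density of this pair $(l,y)$ is at most $C/(Mh)$. On $\mathcal G_1$ we have $M<l\le\Lambda^2M$ and $|y|\le\Lambda h$. Hence $q_l(y)\ge c_\Lambda/h$ there, once $h_0$ is large. It follows that
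$$P(Q\in\cdot\,,\mathcal G_1)\le\frac{C_\Lambda}M\sum_{D\le\Lambda^2M}\mu_D.\tag{9}$$
By (6) and (9), we can choose $\Lambda'$ so that $\mathcal G_2=\{\|Q\|\le\Lambda'h\}$ satisfies $P(\mathcal G_1\setminus\mathcal G_2)\le\delta$.

*Step 3: lifting the middle word.* Let $\alpha_i$ and $\beta_i$ be the last entries of the $i$th cycles of $L$ and $R$. Let $g$ equal $1/2$ above a median of $F_o$ and $-1/2$ elsewhere. Call $i$ *active* if $g(\alpha_i)\ne g(\beta_i)$, and let $N$ be the number of active indices.

Order the active indices uniformly at random. Let $\mathcal F$ contain this order and all information about the flanks, except which member of each active pair lies in $L$. Let $L_j,R_j$ be the flanks in which the first $j$ active pairs have their larger member in $L$ and the others have it in $R$. Let $J,J^-,J^+$ be independent $\mathrm{Bin}(N,1/2)$ variables given $\mathcal F$. We may take $(L,R)=(L_J,R_J)$, and then
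$$2J-N=\sum_{i=1}^M\big(g(\alpha_i)-g(\beta_i)\big).\tag{10}$$

Let $T_j$ be the sum of the gaps $|\alpha_i-\beta_i|$ of the first $j$ active pairs. Given $N$, these gaps are i.i.d., positive and integrable. Passing from $j$ to $j'>j$ raises all partial sums of $L_jqR_j$ by amounts in $[0,T_{j'}-T_j]$. It raises those along the middle word $q$ by exactly $T_{j'}-T_j$, and it preserves the total.

Write $f_k(q,j)=\Phi_k(L_jqR_j)$ and $\chi_k(q)=1_{\{k<0<k+|LqR|\}}$. By (7),
$$f_k(q',j')\ge f_k(q,j)-2\chi_k(q)(T_{j'}-T_j)\tag{11}$$
whenever $q=q'$, or $q,q'$ are matched and $\|q\|+\|q'\|\le T_{j'}-T_j$.

Let $\mathcal E$ be the event that $J^+-J^-\ge h$ and that both $T_{J^+}-T_J$ and $T_J-T_{J^-}$ are at least $(\Lambda+\Lambda')h$. As $h\to\infty$, the variables $J,J^\pm$, centred at $N/2$ and divided by $h$, become independent nondegenerate Gaussians. By the law of large numbers, $T$ is asymptotically linear on this scale, with positive slope. Hence $P(\mathcal E\mid\mathcal F,J)$ converges in law to a strictly positive variable. We can therefore choose $c_1>0$, and then $h_0$, so that
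$$\mathcal G_3=\{P(\mathcal E\mid\mathcal F,J)\ge c_1\}$$
fails with probability at most $\delta$.

*Step 4: a two-sided bound.* Put
$$\Gamma_k(q)=f_k(q,J^+)-f_k(q,J^-)+4\chi_k(q)(T_{J^+}-T_{J^-}).$$
By (11), $\Gamma_k(q)\ge0$ when $J^+>J^-$. On $\mathcal G\cap\mathcal E$, apply (11) to compare each of $f_k(uB,J)$ and $f_k(vB,J)$ with $f_k(Q,J^-)$ from below and with $f_k(Q,J^+)$ from above. This gives
$$|f_k(uB,J)-f_k(vB,J)|\le\Gamma_k(Q)\le h^{-1}(J^+-J^-)^+\Gamma_k(Q).$$
Average over $J^\pm$, sum over $k$ and use (9). With $Q_D\sim\mu_D$ independent of the flanks, we obtain
$$E[\Delta(LuBR,LvBR);\mathcal G]\le\frac C{hM}\sum_{D\le\Lambda^2M}\ \sum_kE\big[(J^+-J^-)^+\Gamma_k(Q_D)\big].\tag{12}$$

*Step 5: cancellation.* We show that each sum over $k$ in (12) is at most $CM^2$. We have $\sum_k\chi_k(Q_D)\le|LQ_DR|$. This length has mean at most $CM$ and is independent of $J^\pm$ and the gaps. Also, $E[(J^+-J^-)^+(T_{J^+}-T_{J^-})]\le CM$. So the terms containing $\chi_k$ contribute at most $CM^2$.

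By the symmetry between $J^+$ and $J^-$, the remaining term is the expectation of a conditional covariance:
$$E\big[(J^+-J^-)^+\big(f_k(Q_D,J^+)-f_k(Q_D,J^-)\big)\big]=\tfrac12E[(2J-N)\,\Phi_k(LQ_DR)].$$
Now $LQ_DR$ consists of $2M+D$ i.i.d. cycles. Summing according to the time at which $\alpha_i$ falls gives
$$\sum_kE[g(\alpha_i)\Phi_k(LQ_DR)]=\sum_{l=1}^nE[g(X_l)\Phi\mid Y_l=o].$$
Other times contribute nothing, since $g$ is centred and $\Phi$ depends only on $X_1,\dots,X_n$. In particular, the series converges absolutely. The same identity holds for $\beta_i$, with the same right-hand side. By (10), the remaining terms sum to zero over $k$.

Thus (12) is at most $CM^2/h\le Ch^3$, and (8) yields $C^*\le C+C^*/2$. $\blacksquare$

### 3.3 Proof of the upper bounds in Theorem 3

Let $O_j$ be the word of increments produced by the chain from state $j$ until it reaches $o$, with $O_o$ empty. Put $\Phi_k^j(u)=E\,\Phi_k(uO_j)$. Let $e_m(y)=(y,0,\dots,0)$ have length $m$, and define
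$$I_m=\sum_{k=0}^{n-1}\sum_j\int\Phi_k^j(e_m(y))\,\tau_{m,j}(dy).$$
Differentiating the initial law and the $n$ transitions gives
$$\frac d{dt}E\Phi=\sum_i\dot\pi_iE_i\Phi+\pi_oI_1.$$
The first sum is bounded, by (3) and $\sum_i\dot\pi_i=0$.

Start the chain in state $j$. Let $B$ be its next $m$ increments, $\Sigma$ their sum, and $j'$ its final state. By the Markov property and the definition of $\tau_{2m}$,
$$I_m-I_{2m}=\sum_{k=0}^{n-1}\sum_j\int E\Big[\Phi_k\big(e_m(y)BO_{j'}\big)-\Phi_k\big(e_{2m}(y+\Sigma)O_{j'}\big)\Big]\tau_{m,j}(dy).$$
The two words are matched. Lemma 5, (6) and Lemma 4(b) give
$$|I_m-I_{2m}|\le C\sum_j\int(\sqrt m+|y|)^3|\tau_{m,j}|(dy)\le Cm^{(3-r)/2}.$$

If $m\ge n$ and $k\ge0$, then $\Phi_k^j(e_m(y))$ does not depend on $j$ and is $1$-Lipschitz in $y$. Since $\sum_j\tau_{m,j}(\mathbb R)=0$, Lemma 4(b) gives $|I_m|\le Cn\,m^{(1-r)/2}\le C$. Sum over $m=1,2,4,\dots$ up to the first power of two that is at least $n$, and integrate over $t$. This proves (4). $\blacksquare$

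## 4 The case where the third cumulants differ

We now prove the lower bound in Theorem 3. By the bounded case and the triangle inequality, we may replace $X$ and $X'$ by i.i.d. streams with the same first three cumulants. Let their laws be $F$ and $G$, with variance one, and put $\kappa=\int y^3(G-F)(dy)\ne0$. Since $d_n$ is nondecreasing, we may assume that $n$ is a power of two.

*The test function.* For dyadic blocks $B\subset\{1,\dots,n\}$, define $\Psi_B$ recursively, starting from $\Psi_{\{k\}}=\omega_k$. If $B$ has size $b\ge2$ and left and right halves $B_-,B_+$, put
$$Z_B=\frac{\Psi_{B_+}-\Psi_{B_-}}{\sqrt b},\qquad\Psi_B=\frac{\Psi_{B_-}+\Psi_{B_+}}2+\delta\sqrt b\,\sin Z_B,$$
where $|\delta|\le1/10$ is chosen below. The derivatives of $\Psi_B$ with respect to $\Psi_{B_\pm}$ are $\frac12\pm\delta\cos Z_B$. They are positive and sum to one, so $\Psi=\Psi_{\{1,\dots,n\}}$ is topical.

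Let $p_B=\partial\Psi/\partial\Psi_B$, which is a product of such factors over the ancestors of $B$. Then $\sum_{|B|=b}p_B=1$ for each $b$.

*Third derivatives.* Let $\partial$ denote differentiation with respect to the increment $x_k$. For $B\ni k$ put $\zeta_{B,k}=\partial(\Psi_{B_+}-\Psi_{B_-})\in[0,1]$, and let $B'$ be the half containing $k$. The function attached to the other half is affine in $x_k$. Writing $\zeta=\zeta_{B,k}$ and $w=\frac12\pm\delta\cos Z_B$ for the weight of $B'$, we have
$$\partial^2\Psi_B=w\,\partial^2\Psi_{B'}-\delta b^{-1/2}\zeta^2\sin Z_B,$$
$$\partial^3\Psi_B=w\,\partial^3\Psi_{B'}-\delta b^{-1}\zeta^3\cos Z_B-3\delta b^{-1/2}\zeta\,(\partial\zeta)\sin Z_B.$$
Since $w\sqrt2\le0.6\sqrt2<1$, induction gives $|\partial^2\Psi_B|\le C|\delta|b^{-1/2}$. The same bound holds for $\partial\zeta=\pm\partial^2\Psi_{B'}$.

Use a superscript $0$ for the case $\delta=0$, in which $\Psi_B^0$ is an arithmetic mean. Induction also gives $|\Psi_B-\Psi^0_B|\le C|\delta|\sqrt b$ and $|\partial\Psi_B-\partial\Psi_B^0|\le2|\delta|$. Consequently
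$$\partial^3\Psi=-\delta\sum_{B\ni k,\ |B|\ge2}\frac{p_B}{|B|}\Big((\zeta^0_{B,k})^3\cos Z^0_B+O(|\delta|)\Big),\tag{13}$$
with a uniform error term. Here $Z_B^0=b^{-1/2}\sum_{i\in B}\zeta^0_{B,i}x_i$. The coefficients $\zeta^0_{B,i}$ are deterministic, lie in $[0,1]$ and have average $1/2$.

*Decoupling the weights.* Let $\bar p_B$ be the value of $p_B$ when all increments in $B$ are set to zero. Put $M_B=\|(x_i)_{i\in B}\|/\sqrt b$. Setting these increments to zero changes $Z$ at the ancestor of size $2^ib$ by at most $2M_B2^{-i/2}$. Therefore
$$|\log(p_B/\bar p_B)|\le C|\delta|\sum_{i\ge1}\min(1,M_B2^{-i/2})\le C|\delta|\log(2+M_B).$$
For small $|\delta|$, this gives
$$|p_B/\bar p_B-1|\le C|\delta|(1+M_B).\tag{14}$$

Let the increments be i.i.d. with law $(1-t)F+tG$. Then $\bar p_B$ is independent of the increments in $B$, and $EM_B\le C$. So (14) gives $\sum_{|B|=b}E\bar p_B=1+O(|\delta|)$. Moreover,
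$$\gamma_B:=E\cos Z_B^0\ge1-\tfrac12E(Z^0_B)^2\ge\tfrac12.$$
Fixing one increment $x_k=y$, $k\in B$, changes $EM_B$ and $E\cos Z_B^0$ by at most $C(1+|y|)b^{-1/2}$. It does not change $\bar p_B$.

*Summing over scales.* The laws $F,G$ have the same first two moments and finite fourth moments. By Taylor's formula, there is a function $\theta$ with
$$\int f\,d(G-F)=\int f'''(y)\theta(y)\,dy,\qquad\int\theta=\frac\kappa6,\qquad\int(1+|y|)|\theta(y)|\,dy<\infty,$$
for all $f\in C^3$ with bounded third derivative. Apply this to each increment in turn, and use (13) and (14):
$$\frac d{dt}E\Psi=-\delta\sum_{|B|\ge2}E\bar p_B\left(\frac{\kappa\gamma_B}{6|B|}\sum_{k\in B}(\zeta^0_{B,k})^3+O\big(|\delta|+|B|^{-1/2}\big)\right).$$
By Jensen's inequality, the average of the cubes is at least $1/8$. Fix a sufficiently small $\delta$ with $\delta\kappa<0$. The blocks of size $b$ then contribute at least $c-Cb^{-1/2}$. Summing over $b=2,4,\dots,n$ and integrating over $t$ gives
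$$E\Psi(\omega')-E\Psi(\omega)\ge c\log n-C.$$
By (2), the proof of Theorem 3 is complete. $\blacksquare$

## 5 Analysis of the workload

### 5.1 Finite-state joinings

**Lemma 6.** *Let $X,X'$ be Markov streams with mean zero and equal variances. Put $\ell(\eta)=1$ if their third cumulants agree and $\ell(\eta)=\log(1/\eta)$ otherwise. For each $\eta\in(0,1/2]$ there is a finite-state joining such that*
$$E\,\mathcal W_a(X-X'-\epsilon)\le C\ell(\eta)\quad\text{whenever }\epsilon\ge0\text{ and }\max(1-a,\epsilon)\ge\eta.$$

**Proof.** By monotonicity we may assume that $\eta$ is small. Put $n=\lceil\eta^{-4}\rceil$. For each pair of initial states, Theorem 3 and (3) give a coupling of the next $n$ states and increments for which
$$w_k=(\omega_k-\omega'_k)-\min_{0\le l\le n}(\omega_l-\omega_l')\ge0$$
satisfies $Ew_k\le D:=C\ell(\eta)$ for all $k\le n$. Here we used that $E\omega_k$ and $E\omega_k'$ are bounded.

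Partition $\mathbb R$ into finitely many cells. Record the background state and the cell of each of the $2n$ increments. Then redraw these increments independently from their state-dependent laws, conditioned on their cells. The law of each stream is unchanged. For a suitable partition, each $Ew_k$ increases by at most $1$, which we absorb into $D$.

Concatenate such blocks, starting each from the pair of states in which the previous one ended. Take the chain of these pairs to be stationary on a recurrent class, and choose the time origin uniformly within a block. Both streams have the required laws, because $P^n$ has a unique invariant law for each of the two chains. The position in the current block, together with the record of that block, is a finite irreducible Markov chain. So this is a finite-state joining.

Let $V=w_n$. Conditionally on the earlier blocks, $EV\le D$ and $EV^4\le Cn^2$. Hölder's inequality gives
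$$EV^2\le v:=CD^{2/3}n^{2/3}.$$
Start the workload empty at a block boundary. Let $U$ start at zero, follow $U\mapsto[aU-\epsilon]^+$ at every step, and receive the additional amount $V$ at the end of every block. At position $k$ of a block, the workload is at most $U_k+w_k$. This follows by induction from
$$[a(U_k+w_k)+w_{k+1}-w_k-\epsilon]^+\le[aU_k-\epsilon]^++w_{k+1}.$$
It remains to bound the average of $EU_k$ over a block, uniformly in the starting time.

If $1-a\ge\eta$, this average is at most $D/(n\eta)\le C$. Otherwise we may take $a=1$ and $\epsilon=\eta$. The values of $U$ just before the additions satisfy $Q_{j+1}=[Q_j+V_j-n\eta]^+$, where $Q_j$ depends only on the blocks before the one that produces $V_j$. Since
$$Q_{j+1}^2\le(Q_j+V_j)^2-n\eta\,Q_{j+1},$$
we have
$$EQ_{j+1}^2\le EQ_j^2+2D\,EQ_j+v-n\eta\,EQ_{j+1}.$$
For small $\eta$ we have $n\eta\ge4D$. The blocks are stationary, so $EQ_j$ is nondecreasing. Summing over $j$ therefore gives $EQ_j\le2v/(n\eta)$.

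In the following block, $U_k\le Q_j+[V_j-k\eta]^+$. The average of $EU_k$ is thus at most $3v/(n\eta)+D/n$. This is bounded, because $v/(n\eta)\le CD^{2/3}\eta^{1/3}$. Letting the starting time tend to $-\infty$ completes the proof. $\blacksquare$

We apply the lemma with $X_n$ a multiple of $S_n-1$ and $X_n'$ a multiple of $A_{n+1}-1$, or the reverse. Including the previous state in the background chain accounts for the shift of index.

**Lemma 7.** *If $X$ is a Markov stream with mean zero and variance one, and $\beta\ge0$, then*
$$E\,\mathcal W_a(X-\beta)\sim b(1-a,\beta)\quad\text{as }(1-a)+\beta\downarrow0.$$

**Proof.** Let $B$ be a Brownian motion. The variable $\sup_{t\ge0}\int_0^te^{-\alpha s}(dB_s-\beta\,ds)$ has the stationary law of Brownian motion with drift $-\alpha x-\beta$ reflected at zero. Its density is proportional to $e^{-\alpha x^2-2\beta x}$; see [17]. Its mean is therefore $b(\alpha,\beta)$.

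With $T=(\alpha+\beta^2)^{-1}$, we have $b(\alpha,\beta)=\sqrt T\,b(\alpha T,\beta\sqrt T)$. The rescaled parameters range over a compact curve on which $b$ is continuous and positive. In particular, $b\asymp\sqrt T$, and $b$ is asymptotically insensitive to factors $1+o(1)$ in its arguments.

For i.i.d. standard Gaussian input $\gamma$, take $\alpha=-\log a$. Then $\mathcal W_a(\gamma-\beta)$ is the above supremum restricted to integer times, up to factors $1+o(1)$ in the drift and the scale. This gives the upper bound. After rescaling time by $T$, the mesh tends to zero. Fatou's lemma along convergent subsequences of the rescaled parameters gives the lower bound.

For general $X$, subadditivity gives
$$\mathcal W_a(X-\beta)\le\mathcal W_a(\gamma-\beta+\beta^2)+\mathcal W_a(X-\gamma-\beta^2),$$
$$\mathcal W_a(\gamma-\beta-\beta^2)\le\mathcal W_a(X-\beta)+\mathcal W_a(\gamma-X-\beta^2).$$
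By Lemma 6, each final term has mean $O(\log T)$ under a suitable joining. This is $o(\sqrt T)$. $\blacksquare$

### 5.2 Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1.** Put $\epsilon=1-\rho$.

*Part (i).* We can write the input of (1) as $pX-qX'-\epsilon$, where $X,X'$ have mean zero and variance one, $p>q>0$ and $p-q\to\varsigma$. If $\sigma_S>\sigma_A$, these are the standardized service and arrival streams, with $p=\rho\sigma_S$ and $q=\sigma_A$. Otherwise, exchange the two streams and change their signs.

Let $\beta=\epsilon/(p-q)$. Then
$$p(X-\beta)=(pX-qX'-\epsilon)+q(X'-\beta).$$
For every joining, subadditivity and Lemma 7 give
$$EW\ge p\,E\mathcal W_a(X-\beta)-q\,E\mathcal W_a(X'-\beta)\sim\varsigma\,b(1-a,\epsilon/\varsigma).$$

For the upper bound, put $\beta'=(\epsilon-q\epsilon^2)/(p-q)$ and write the input as
$$(p-q)(X-\beta')+q(X-X'-\epsilon^2).$$
By Lemma 7, the first part contributes $(1+o(1))\,\varsigma\,b(1-a,\epsilon/\varsigma)$, which is at least of order $\eta^{-1/2}$. Under the joining of Lemma 6 with parameter $\eta^2/4$, the second part contributes $O(\log(1/\eta))$.

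*Upper bounds in (ii) and (iii).* Write
$$\rho S_n-A_{n+1}=(S_n-A_{n+1}-\epsilon/2)+\epsilon(1/2-S_n).$$
Apply Lemma 6 with parameter $\eta/4$ to the first part. The second contributes at most $\epsilon\,E\mathcal W_1(1/2-S)$. This expectation is finite by Lemma 7 and monotonicity in the drift.

*Lower bound in (ii).* Take any joining with $EW<\infty$. The stationary workload satisfies
$$W_{k+1}=W_k+S_k-A_{k+1}+I_k-R_k,$$
where $I_k\ge0$ is the amount added by reflection and $R_k=(1-a)W_k+\epsilon S_k\ge0$. Stationarity gives $EI_k=ER_k\le\eta(EW+1)$. Also,
$$\max_{0\le k\le n}\sum_{i=0}^{k-1}(A_{i+1}-S_i)\le W_0+\sum_{i=0}^{n-1}I_i.$$
Taking $n=\lfloor1/\eta\rfloor$ and using Theorem 3, we obtain
$$2EW+1\ge d_n(S-1,A-1)\ge c\log(1/\eta)-C.$$

All the lower bounds hold for arbitrary joinings, and all the upper bounds use finite-state joinings. This proves the last assertion. $\blacksquare$

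**Proof of Corollary 2.** For a fixed joining, the workload is nondecreasing in $a$ and $\rho$. Necessity therefore follows from Theorem 1(i) and (ii).

For sufficiency, take the joinings of Lemma 6 with $a=1$ and $\epsilon=\eta\to0$. They have fixed marginals, so a subsequence converges weakly to a joining. By Fatou's lemma, this joining satisfies
$$E\max_{0\le j\le N}\sum_{i=1}^j(S_{-i}-A_{-i+1})\le C$$
for every $N$. Monotone convergence gives $EW\le C$. $\blacksquare$

## 6 Examples

**Example 1 (i.i.d. streams).** Let arrivals be Poisson, so that $\sigma_A^2=1$ and $\kappa_A=2$. Lognormal service times with mean and variance one have $\kappa_S=4$. The least mean workload then has order $\log(1/\eta)$.

Now let the service density be
$$e^{-x}+\vartheta e^{-2x}L_4(2x),\qquad0<|\vartheta|\le1,$$
where $L_4$ is the Laguerre polynomial. This is nonnegative because $|L_4(x)|\le e^{x/2}$ for $x\ge0$. By orthogonality, it has the first three moments of the exponential law. Hence the least mean workload stays bounded. In contrast, for $a=1$ every model with i.i.d. pairs has mean workload of order $(1-\rho)^{-1}$, whatever its copula.

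**Example 2 (autocorrelated service times).** Let $S_n=Y_n+\xi_n/2$. Here $Y$ is a symmetric chain on $\{0,1\}$ with lag-one correlation $\nu\in(-1,1)$, and the $\xi_n$ are independent standard exponentials. Then
$$\sigma_S^2=\frac1{2(1-\nu)},\qquad\kappa_S=\frac14.$$
With Poisson arrivals and $\nu\ne1/2$,
$$m(1,\rho)\sim\frac{\big(1-(2-2\nu)^{-1/2}\big)^2}{2(1-\rho)}.$$
At $\nu=1/2$ the order drops to $\log(1/(1-\rho))$. Thus positive autocorrelation of the service times can greatly reduce the least mean workload.

Finally, take i.i.d. gamma interarrival times with mean one and shape $2\sqrt2$, and let $\nu=1-\sqrt2$. Both cumulants now agree. So some joining has a finite mean workload even at $a=\rho=1$.

## 7 Concluding remarks and suggestions for future research

For the Markov streams considered here, the order of the least mean workload in heavy traffic depends on each stream only through its first three asymptotic cumulants. The variances decide whether there is a power-law divergence, and the third cumulants decide whether a logarithmic one remains.

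Several questions are left open. We have not shown that $m(a,\rho)/\log(1/\eta)$ converges in case (ii). We have not determined which higher moments of the workload can be finite in case (iii). Our assumptions exclude lattice laws, and periodic chains for the individual streams. Finally, the joinings are obtained by duality and use very large background chains. It would be useful to know how many states are needed to attain the optimal order.
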